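\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\title{Convergence Times and Sharp Reward Thresholds\\ for the Emergence of Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cisneros-Velarde and Bullo introduced a network formation game in which each of $n$ agents earns $\gamma$ per outgoing link, earns a reward $H$ that increases with her level, and pays up to $c$ per subordinate. They showed that random better-response dynamics reach an equilibrium if every increment of $H$ exceeds $\gamma+cn$. For non-consensual agents we remove this condition. If the increments avoid finitely many explicit tie values, the dynamics converge from every network. Under uniform selection of pairs they do so in $O(n^3)$ expected steps, and this order is attained. For consensual agents we prove convergence when every increment is either below $\gamma+c$, or above $\gamma+c(n-1)/2$ and different from $\gamma+cn/2$. The threshold $\gamma+c(n-1)/2$ is best possible for every $n\ge4$. Consensual agents also converge for every affine reward whose slope avoids a finite set. Under uniform selection they need $O(n^7)$ expected steps when all increments exceed $\gamma+cn/2$.
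\end{abstract}

\section{Introduction}

Groups of initially equal individuals often sort themselves into ranks. Mathematical accounts of this phenomenon include models of competition for social status~\cite{Bar} and of repeated endorsements~\cite{Kaw}. Network formation games~\cite{JWo,BG} offer a strategic account, in which each relationship exists because some agent finds it profitable. Such an account has two parts. A \emph{static analysis} identifies the stable networks, and a \emph{dynamic analysis} asks whether myopic agents ever reach them.

Cisneros-Velarde and Bullo~\cite{CB} proposed a game of this kind for hierarchies. Their agents are either \emph{non-consensual}, and create links unilaterally, or \emph{consensual}, and need the recipient's approval. Their convergence theorem~\cite[Theorem~4.4]{CB} states that random better-response dynamics reach an equilibrium with probability one, for both types, provided that
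\begin{equation}\label{old}
H(\ell+1)-H(\ell)>\gamma+cn\qquad\text{for all levels }\ell .
\end{equation}
The limit is connected and has no critical edges. Under~\eqref{old}, one level of rank outweighs every other effect that a link can have, so agents never trade rank against management costs. Moreover, every fixed choice of $(\gamma,H,c)$ violates~\eqref{old} in a large population, and the theorem gives no convergence time. We know of no later convergence result for this game.

Work on the dynamics of other games addresses three questions. The first is whether some sequence of improvements leads from every state to an equilibrium, a property known as \emph{weak acyclicity}~\cite{You}. The second is how convergence fails. Jackson and Watts~\cite{JWa} showed that improving paths lead to a stable network or to a \emph{closed cycle}, and cycles are known in several network creation games~\cite{KL}. The third is how long convergence takes, which weak acyclicity alone does not settle. For example, Celis and Mousavifar~\cite{CM} prove convergence of random edge dynamics in a directed reachability game and leave its speed open. We study all three questions for the game of~\cite{CB}.

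\subsection{Contributions}

Our first contribution is to remove condition~\eqref{old} for non-consensual agents. We only require that no increment of $H$ equals one of $n-1$ explicit values at which an agent can be indifferent. Under uniform selection the expected convergence time is $O(n^3)$, with a constant that depends neither on the utility parameters nor on the initial network. An example gives a matching lower bound.

Our second contribution is to weaken~\eqref{old} for consensual agents. Apart from one tie value, $\gamma+cn$ can be replaced by $\gamma+c(n-1)/2$, and any of the increments may instead lie below $\gamma+c$. Between these bounds, we prove convergence for affine rewards with all but finitely many slopes. We also obtain a polynomial convergence time under uniform selection when all increments exceed $\gamma+cn/2$, which covers the whole range of~\eqref{old}.

Our third contribution is to show that consent can prevent convergence on an open set of parameters, even from the empty network. For $n\ge4$ the threshold $\gamma+c(n-1)/2$ cannot be lowered. The threshold $\gamma+c$ cannot be raised by an amount independent of $n$.

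We take two ideas from~\cite{CB}: removing directed cycles by reciprocating their edges, and measuring progress by the set of adjacent pairs. Our proofs are self-contained. We do not classify all rewards for consensual agents, and we do not claim that our time bound for them is tight.

\subsection{Notation and preliminary modeling}

The agents form the set $N=\{1,\dots,n\}$, with $n\ge3$. A \emph{network} $G$ is a set of directed edges $ij$ with $i\neq j$. We write $G+ij$ and $G-ij$ for adding and removing an edge. Agents are \emph{adjacent} if an edge joins them in some direction. If $ki\in G$ and $ik\notin G$, then $ki$ is a \emph{single edge} and $k$ is a \emph{subordinate} of $i$; adding $ik$ \emph{reciprocates} this edge. If $ij,ji\in G$, then $i$ and $j$ are \emph{collaborators}, joined by an \emph{undirected edge}. Let $S_i(G)$ be the set of subordinates of $i$, and let
\[
p_i(G,k)=1+|\{j : j\text{ is a collaborator of }i\text{ and }kj\in G\}| .
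\]

Paths are directed and do not repeat agents. A \emph{component} is a strongly connected component. We call it a \emph{singleton} or a \emph{pair} if it has one or two agents. A component has \emph{level} $0$ if no edge enters it. Otherwise its level is one more than the largest level from which an edge enters it. The level of the component of $i$ is $\ell_i(G)$. We say that $j$ \emph{precedes} $i$ if there is a path from $j$ to $i$ and none from $i$ to $j$. As in~\cite{CB}, a network \emph{has no directed cycles} if no single edge lies inside a component, and an undirected edge is \emph{critical} if removing one of its directions breaks its component.

A nonempty set $R\subseteq N$ is \emph{robust} if every partition of $R$ into two nonempty parts is crossed by at least two edges in each direction. A \emph{cluster} is a maximal robust set. A set with one agent is robust, and a set with two agents is not. The clusters partition $N$; see Appendix~\ref{app-graph}.

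\section{Model and game}

This section recalls the game of~\cite{CB}.

\subsection{Utility definition}

\begin{definition}[Utility function]
Fix $\gamma,c>0$ and a non-negative, strictly increasing \emph{reward function} $H$ on the non-negative integers. The utility of agent $i$ is
\[
u_i(G)=\gamma\,|\{j: ij\in G\}|+H(\ell_i(G))-c\sum_{k\in S_i(G)}\frac1{p_i(G,k)} .
\]
\end{definition}

The last term is the \emph{management cost}. An agent shares the cost of a subordinate with those of her collaborators to whom that subordinate also links. We state our results in terms of the \emph{normalized increments}
\[
\delta_\ell=\frac{H(\ell+1)-H(\ell)-\gamma}{c}.
\]
In this notation,~\eqref{old} reads $\delta_\ell>n$.

\subsection{Game formulation and solution concept}

\begin{definition}[Moves and equilibrium networks]
Severing $ij\in G$ is a \emph{move} available in $G$ if $u_i(G-ij)\ge u_i(G)$. For non-consensual agents, adding $ij\notin G$ is an available move if $u_i(G+ij)\ge u_i(G)$. For consensual agents it also requires the \emph{consent} of $j$, that is, $u_j(G+ij)\ge u_j(G)$. An \emph{equilibrium network} is a network with no available move.
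\end{definition}

\section{Static Analysis}

We first describe the moves available in a given network. The proofs are in Appendix~\ref{app-static}.

For $ij\notin G$, define the \emph{saving} $\sigma_{ij}(G)$ to be $0$ if $ji\notin G$, and otherwise
\begin{equation}\label{saving}
\sigma_{ij}(G)=\frac1{p_i(G,j)}+\sum_{k\in S_i(G):\ kj\in G}\frac1{p_i(G,k)\,(p_i(G,k)+1)} .
\end{equation}
The sum has at most $n-2$ terms, so $\sigma_{ij}(G)\le n/2$. Let $\Sigma_n$ be the finite set of rational numbers that occur as savings in networks on $n$ agents.

\begin{lemma}[Value of one edge]\label{edge}
Let $ij\notin G$ and $G'=G+ij$.
\begin{enumerate}
\item $u_i(G')-u_i(G)=\gamma+c\,\sigma_{ij}(G)-\bigl(H(\ell_i(G))-H(\ell_i(G'))\bigr)$.
\item If $j$ does not precede $i$, then $\ell_i(G')=\ell_i(G)$, so $i$ strictly prefers $G'$.
\item If $j$ precedes $i$, then the components on paths from $j$ to $i$ fuse into one, whose level lies between $\ell_j(G)$ and $\ell_i(G)$. This level is $\ell_j(G)$ if $G$ has one component per level.
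\item If $ji\in G$, then $j$ consents. Otherwise her management cost rises by an amount in $(0,c]$.
\end{enumerate}
\end{lemma}

We use the following consequences throughout. An edge is severed only if its removal breaks its component. Hence edges inside clusters are never severed, and clusters can only unite. A single edge inside a component can always be reciprocated. Non-consensual agents can add every missing edge inside a component, and at least one of the two edges between nonadjacent agents.

\begin{definition}[Simple moves]
Suppose that $j$ precedes $i$ in $G^-$ and that the edge $ji$ is the only path from $j$ to $i$. Put $G^+=G^-+ij$. A move from $G^-$ to $G^+$ is a \emph{simple merge}, and a move from $G^+$ to $G^-$ is a \emph{simple split}. Both have \emph{height} $\alpha=\ell_j(G^-)$ and saving $\sigma=\sigma_{ij}(G^-)$.
\end{definition}

\begin{lemma}[Effect of a simple move]\label{simple}
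Let $J$ and $I$ be the components of $j$ and $i$ in $G^-$, and let $\beta=\ell_i(G^--ji)$.
\begin{enumerate}
\item $\ell_i(G^-)=\max\{\alpha+1,\beta\}$ and $\ell_i(G^+)=\max\{\alpha,\beta\}$.
\item If $\beta>\alpha$, only the merge is available. If $\beta\le\alpha$, the merge is available exactly when $\delta_\alpha\le\sigma$, and the split exactly when $\delta_\alpha\ge\sigma$.
\item $G^-$ and $G^+$ have the same components on each level below $\alpha$. The only effect of the merge on level $\alpha$ is to remove $J$ if $\beta>\alpha$, and to replace $J$ by $J\cup I$ if $\beta\le\alpha$.
\item In~\eqref{saving}, the first term is $1$ and every agent $k$ in the sum has level below $\alpha$.
\end{enumerate}
\end{lemma}

\begin{definition}[Orderly networks]
A \emph{hub} of a set of agents is a member that receives an edge from every other member. A network is \emph{orderly} if every two agents are adjacent, every component with at least three agents is a cluster, and every cluster has a hub. In such a network, let $b_\ell$ be the number of agents below level $\ell$. We call level $\ell$ \emph{cheap} if $\delta_\ell<1+b_\ell/2$.
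\end{definition}

An orderly network has one component per level, and each agent has a single edge to every agent of higher level. To exclude ties we use the condition
\begin{equation}\label{notie}
\delta_\ell\neq 1+b/2\qquad\text{for all integers }0\le\ell\le b\le n-2 .
\end{equation}

\begin{lemma}[Moves in orderly networks]\label{orderly}
Consider non-consensual agents and assume~\eqref{notie}. Every move in an orderly network adds an edge inside a cluster (a \emph{fill}), adds an edge to a lower level, or splits a pair. An agent on level $\ell\ge1$ with $q-1$ collaborators can add some edge to a lower level if and only if
\begin{equation}\label{down}
\delta_{\ell-1}\le\frac{q+b_\ell}{q(q+1)} .
\end{equation}
Singletons on levels $\ell$ and $\ell+1$ can form a pair (a \emph{pairing}) if and only if level $\ell$ is cheap. A pair can split if and only if its level is not cheap, and then either member can split it.
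\end{lemma}

For complete components these thresholds appear in~\cite[Theorem~3.1]{CB}. Requiring only a hub is what lets us avoid a logarithmic factor in the convergence time.

\section{Dynamic Analysis}

\begin{definition}[Network formation process~\cite{CB}]
Start from a network $G_o$. At each step, draw an ordered pair $(i,j)$ of distinct agents independently from a fixed distribution with full support. If adding or severing $ij$ is an available move, perform it.\footnote{Thus an indifferent agent changes her action and an agent who would lose does not. This is the rule as described in~\cite[Remark~4.1]{CB} and used in~\cite[Proposition~4.2]{CB}.} Let $T$ be the number of steps until an equilibrium network is reached. The process \emph{converges} if $T<\infty$ with probability one for every $G_o$. \emph{Uniform selection} means that all ordered pairs are equally likely.
\end{definition}

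We now state the main results. Their proofs are in Appendix~\ref{app-dyn}.

\begin{theorem}[Non-consensual agents]\label{th-nc}
Consider non-consensual agents.
\begin{enumerate}
\item If~\eqref{notie} holds, the process converges. Under uniform selection, $\E T\le Cn^3$ for every $G_o$, where $C$ is an absolute constant.
\item The reward with $\delta_\ell=\ell/2+5/4$ satisfies~\eqref{notie}. For every $n$ it admits an initial network with $\E T=\lfloor n/2\rfloor\, n(n-1)/2$ under uniform selection.
\end{enumerate}
\end{theorem}

\begin{theorem}[Consensual agents]\label{th-c}
Consider consensual agents.
\begin{enumerate}
\item The process converges if $\delta_0\ne1$ and
\[
\delta_\ell\notin\Bigl[1,\frac{n-1}2\Bigr]\cup\Bigl\{\frac n2\Bigr\}\qquad\text{for }1\le\ell\le n-2 .
\]
\item The process converges if $H$ is affine and its normalized increment $\delta$ is not in $\Sigma_n$.
\item If $\delta_\ell>n/2$ for $0\le\ell\le n-2$, then under uniform selection $\E T\le Cn^7$ for every $G_o$, where $C$ is an absolute constant. The limit has no critical edges and has one component per level, so it is connected.
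\end{enumerate}
\end{theorem}

\begin{theorem}[Oscillation of consensual agents]\label{th-osc}
Consider consensual agents.
\begin{enumerate}
\item Let $n\ge4$. Suppose that $7/6<\delta_{n-3}<(n-1)/2$ and that $\delta_\ell>n/2$ for every other $\ell\le n-2$. Then the process started from the empty network has $T=\infty$ with positive probability.
\item Fix $(\gamma,H,c)$. Suppose that $\delta_0,\dots,\delta_L>1$ and $\delta_{L+1}>\delta_L$ for some $L\ge1$. Then for every sufficiently large $n$ there is an initial network from which no equilibrium network can be reached.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness of the thresholds]
Let $n\ge4$ and exclude the value $\delta_\ell=n/2$. By Theorems~\ref{th-c}(i) and~\ref{th-osc}(i), the condition $\min_\ell\delta_\ell>\theta$ guarantees convergence for consensual agents if and only if $\theta\ge(n-1)/2$. By Theorem~\ref{th-osc}(ii), every strictly convex reward with $\delta_0>1$ allows permanent oscillation in large populations, however close its normalized increments are to $1$. So the endpoint $1$ in Theorem~\ref{th-c}(i) cannot be replaced by a larger constant, and ``affine'' in Theorem~\ref{th-c}(ii) cannot be replaced by ``convex''.
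\end{remark}

\begin{remark}[Ties]
Some ties must be excluded for both types of agents. Let $\delta_{n-2}=n/2$, let all other normalized increments exceed $n/2$, and start from a transitive tournament. By Lemma~\ref{edge}, the top two agents form and split a pair forever, and nobody else moves. This is an effect of the tie-breaking rule. If an indifferent agent always chose to have the edge, the moves would be those of the game with a slightly larger $\gamma$. Under that rule Theorem~\ref{th-nc}(i) holds for every $H$, and Theorem~\ref{th-c}(ii) for every affine $H$, with $T$ the absorption time.
\end{remark}

\noindent\textbf{\emph{Example 1: (Four agents who never settle)}} Let $\gamma=1$, $c=6$ and $(H(0),\dots,H(3))=(0,14,23,37)$. One agent is a subordinate of the three others, $x$, $y$ and $z$. With consensual agents, the edges among these three follow the cycle
\[
\{xy,yz\}\ \to\ \{xy,yx,yz\}\ \to\ \{xy,yx,yz,zy\}\ \to\ \{xy,yz,zy\}\ \to\ \{xy,yz\}
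\]
or its mirror image. The movers are $y,z,y,z$. Their utilities rise from $12$ to $13$, from $11$ to $12$, from $14$ to $15$, and from $21$ to $25$. Agent $y$ gives up a level to share her cost with $x$. This lowers $z$, who then prefers to collaborate. With $z$ sharing the cost, $y$ no longer needs $x$ and climbs back. This lifts $z$, who then leaves.

\section{Conclusion}

Away from ties, non-consensual agents reach an equilibrium for every reward function, and under uniform selection the worst-case expected time has order $n^3$. Consensual agents can oscillate forever, and we determined the exact lower bound on the increments that rules this out for $n\ge4$.

Two questions remain open for consensual agents. The first is whether generic strictly concave rewards with increments between the two thresholds always lead to convergence. The second is the true order of the convergence time.

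\appendix

\section{Basic graph theoretical facts}\label{app-graph}

The following facts about edge connectivity are standard. Part (ii) is the usual bound on the number of strong bridges; see~\cite{ILS}.

\begin{lemma}\label{graph}
\begin{enumerate}
\item The clusters partition $N$, and each lies in one component.
\item A component with $r$ clusters has a set $F$ of at most $2(r-1)$ edges between clusters that, together with the edges inside clusters, make it strongly connected. Removing one edge outside $F$ does not break the component.
\item The clusters of a digraph on $m$ vertices can be ordered so that at most $m-1$ edges go from a later cluster to an earlier one.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A partition of the union of two intersecting robust sets splits at least one of them, so the union is robust. A robust set is strongly connected, and it stays so when one edge is removed.

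(ii) Contract the clusters, and take a spanning in-tree and a spanning out-tree with a common root.

(iii) If the vertex set is robust there is nothing to prove. Otherwise it has a partition $(A,B)$ with at most one edge from $B$ to $A$, and no cluster meets both parts. Order each part by induction and put $A$ first. At most $(|A|-1)+(|B|-1)+1$ edges go backward.
\end{proof}

\section{Proofs for the Static Analysis section}\label{app-static}

\begin{proof}[Proof of Lemma~\ref{edge}]
(i) If $ji\notin G$, the subordinates and collaborators of $i$ do not change. Otherwise $j$ turns from a subordinate into a collaborator, and $p_i(G,k)$ rises by one exactly when $kj\in G$.

(ii) An edge inside a component changes no level. In every case, agents that are not reachable from $j$ keep their components and levels. If $j$ does not precede $i$, one of these two observations applies to $i$.

(iii) Let $M$ be the fused component. An agent outside $M$ with an edge into $M$ is not reachable from $j$, so she keeps her level. All such agents precede $i$ in $G$, which gives the upper bound. They include all outside agents with an edge into the old component of $j$, which gives the lower bound. If $G$ has one component per level, then an edge joins every two consecutive levels. So $M$ consists of levels $\ell_j(G),\dots,\ell_i(G)$ and has level $\ell_j(G)$.

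(iv) If $ji\in G$, then $j$ keeps her subordinates, gains a collaborator, and does not lose level. Otherwise she gains one subordinate and her other cost terms are unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{simple}]
Since $ji$ is the only path from $j$ to $i$, it is the only edge from $J$ to $I$, and the fused component is $J\cup I$. Outside agents with an edge into $J\cup I$ are not reachable from $j$, so they have the same levels in $G^--ji$, $G^-$ and $G^+$. This proves (i), and (ii) follows from Lemma~\ref{edge}.

Agents outside $J\cup I$ that are reachable from $j$ have level above $\alpha$ in both networks. Agents not reachable from $j$ are unaffected. Together with (i), this proves (iii).

An edge from $j$ to a collaborator of $i$ would give a second path from $j$ to $i$, so $p_i(G^-,j)=1$. For the same reason, an agent $k$ with $ki,kj\in G^-$ is not in $J$. She therefore precedes $j$, which proves (iv).
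\end{proof}

\begin{proof}[Proof of Lemma~\ref{orderly}]
Every missing edge lies inside a cluster or points to a lower level, and only a pair can be broken by removing an edge. This gives the list of moves.

Let $i$ have level $\ell$ and $q-1$ collaborators. Every lower agent $k$ has $p_i(G,k)=q$. So for a lower agent $j$ with in-degree $d$,
\[
\sigma_{ij}(G)=\frac1q+\frac{d}{q(q+1)}\le\frac1q+\frac{b_\ell-1}{q(q+1)}=\frac{q+b_\ell}{q(q+1)} .
\]
Adding $ij$ reduces the reward of $i$ by at least $H(\ell)-H(\ell-1)$. Both bounds are attained when $j$ is a hub of the component on level $\ell-1$. This proves~\eqref{down}. For singletons on levels $\ell$ and $\ell+1$ the saving is $1+b_\ell/2$, where $\ell\le b_\ell\le n-2$. The last two claims now follow from~\eqref{notie}.
\end{proof}

\section{Proofs for the Dynamic Analysis section}\label{app-dyn}

A \emph{closed class} is a nonempty set of networks that can all be reached from one another by moves and that no move leaves. The process is a finite Markov chain, so it converges if and only if every closed class consists of one network. In particular, convergence does not depend on the selection distribution.

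For time bounds, we give each ordered pair an independent Poisson clock of rate one and select the pair when its clock rings. Under uniform selection, $\E T$ is $n(n-1)$ times the expected continuous time to equilibrium. Below, ``time'' means continuous time.

Each available move occurs at rate one. Hence the expected number of moves of a given kind equals the expected time integral of the number of such moves available. Likewise, suppose that whenever the network lies in a set $\mathcal A$, the decreases of a non-negative quantity $\Phi$ caused by the available moves sum to at least one. Then
\begin{equation}\label{rate}
\E[\text{time spent in }\mathcal A]\le\Phi(G_o)+\E[\text{sum of all increases of }\Phi].
\end{equation}
We write $h(m)=1+\frac12+\dots+\frac1m$ and $h(0)=0$.

\subsection{Non-consensual agents}

In this subsection agents are non-consensual and~\eqref{notie} holds. A component may have many edges that its members want to sever. The first lemma shows that any two of its members still have a constant chance of staying together.

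\begin{lemma}\label{key}
There is an absolute constant $\varepsilon>0$ with the following property. Let $x$ and $y$ lie in a component with at least three agents at time $0$. With probability at least $\varepsilon$, they share a component at all times and share a cluster from time $1$ on.
\end{lemma}

\begin{proof}
Let the component $K$ have $r$ clusters. We may assume that $x$ and $y$ lie in different clusters. Take $F$ from Lemma~\ref{graph}(ii). Choose a set $V\subseteq K$ of size $m=\max\{r,3\}$ that contains $x$ and $y$, and put $\tau=\min\{1,144/m\}$. Let $A$ be the event that no clock of $F$ rings in $[0,\tau]$. Then $\Pr(A)\ge e^{-2m\tau}\ge e^{-288}$.

On $A$, the edges of $F$ and the edges inside the initial clusters are present throughout $[0,\tau]$. Hence no edge inside $K$ is severed in this interval, and every missing edge inside $K$ is added when its clock rings.

Let $Z$ be the digraph on $V$ formed by the pairs whose clocks ring in $[0,\tau]$, where for pairs in $F$ we use independent auxiliary clocks. Then $Z$ is independent of $A$, and it contains each edge independently with probability $1-e^{-\tau}$. On $A$, it is a subgraph of the network at time $\tau$. So it suffices to bound from below the probability that $x$ and $y$ share a cluster of $Z$.

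If $m\le144$, then $Z$ is complete, and hence robust, with probability at least $(1-1/e)^{144^2}$.

Let $m>144$, so that $1-e^{-\tau}\ge72/m$. For $B\subseteq V$ with $m/3\le|B|\le2m/3$, the number $X$ of edges of $Z$ leaving $B$ is binomial with mean $\mu\ge16m$. The Chernoff bound gives $\Pr(X\le\mu/2)\le e^{-\mu/8}\le e^{-2m}$. So with probability at least $1-2^me^{-2m}\ge1/2$, more than $8m$ edges leave every such set.

In that case $Z$ has a cluster with more than $m/3$ vertices. Otherwise some final segment of the ordering in Lemma~\ref{graph}(iii) would be such a set $B$, with at most $m-1$ edges leaving it. By symmetry, $x$ and $y$ share a cluster of $Z$ with probability at least
\[
\frac12\cdot\frac{(m/3)(m/3-1)}{m(m-1)}\ge\frac1{20}. \qedhere
\]
\end{proof}

A \emph{large merge} is a move that fuses $f\ge2$ components into a component with at least three agents. Let $Q$ be the sum of $f-1$ over all large merges of the process.

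\begin{lemma}\label{counts}
We have $\E Q\le n/\varepsilon$. The expected total time spent in networks that are not orderly is $O(n)$.
\end{lemma}

\begin{proof}
At a large merge, exactly $f-1$ agents cease to have the smallest label in their component. By Lemma~\ref{key} and the strong Markov property, each of them has probability at least $\varepsilon$ of never having the smallest label again. So each agent contributes at most $1/\varepsilon$ to $\E Q$.

A network can fail to be orderly in three ways.

\emph{Case 1: some component with at least three agents is not a cluster.} Call an agent of such a component \emph{exposed} if she has the smallest label in her cluster but not in her component. If the component has $r$ clusters, it has $r-1\ge1$ exposed agents. By Lemma~\ref{key}, an exposed agent has probability at least $\varepsilon$ of never being exposed after one more time unit. So she is exposed for expected total time at most $1/\varepsilon$. If $e(t)$ is the number of exposed agents, then
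\begin{equation}\label{exposed}
\E\int_0^\infty e(t)\,dt\le n/\varepsilon .
\end{equation}
This bounds the expected time in Case 1.

\emph{Case 2: some agents are not adjacent.} Let $\nu$ be the number of nonadjacent pairs. It increases, by one, only when a single edge is severed, and that edge lies in a component with at least three agents. By Lemma~\ref{graph}(ii), at most $2e(t)$ such moves are available at time $t$. By~\eqref{exposed}, their expected number is at most $2n/\varepsilon$. When $\nu>0$, at least $\nu$ available moves each reduce $h(\nu)$ by $1/\nu$. By~\eqref{rate}, the expected time in Case 2 is at most $h(n^2)+2n/\varepsilon$.

\emph{Case 3: some cluster has no hub.} For a cluster $R$, let $g(R)$ be the least number of edges that must be added to give it a hub. Put $\Phi=\sum_Rh(g(R))$, so that $\Phi\le n$ initially. If $g(R)>0$, then at least $g(R)$ available moves each reduce $\Phi$ by $1/g(R)$. We record unions of clusters as separate changes of $\Phi$; only these can increase it.

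Suppose that $R_1,\dots,R_k$ unite into $R$, with $R_1$ the largest. Then $g(R)\le g(R_1)+\sum_{a\ge2}|R_a|$. Since $h$ is subadditive, $\Phi$ rises by at most $\sum_{a\ge2}h(|R_a|)$. As in the usual union-by-size argument, charge $h(|R_a|)/|R_a|$ to each member of $R_a$ for $a\ge2$. An agent's cluster at least doubles whenever she is charged, and $h(s)/s$ is decreasing. Her total charge is therefore at most $\sum_{a\ge0}h(2^a)/2^a\le4$. By~\eqref{rate}, the expected time in Case 3 is at most $5n$.
\end{proof}

It remains to bound the time in orderly networks. Call an orderly network \emph{settled} if no agent satisfies~\eqref{down} and every pair is on a cheap level. Then only fills are available. The right side of~\eqref{down} decreases in $q$, so fills keep the network settled.

A \emph{core} of an arbitrary network is a proper subset $D\subset N$ such that
\begin{enumerate}[label=(\alph*)]
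\item every agent of $D$ has a single edge to every agent outside $D$;
\item the network induced on $D$ is settled;
\item the highest component of $D$ is not a singleton on a cheap level.
\end{enumerate}
The empty set counts as a core. By (a), cores are nested unions of components. Let $U\le n$ be the number of clusters outside the largest core.

\begin{lemma}\label{core}
A move that is not a large merge preserves every core. A large merge of $f$ components increases $U$ by at most $3(f-1)$. Hence $U$ decreases at most $n+3Q$ times.
\end{lemma}

\begin{proof}
Let $D$ be a core. No edge enters $D$, so the moves inside $D$ are those of the induced network. These are fills, and they preserve the core. Edges leaving $D$ are not severed, and moves between outside agents do not affect (a)--(c). The remaining case is that some $i\notin D$ adds an edge to some $j\in D$. This fuses $i$ with all components of $D$ from the level of $j$ upward.

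Suppose that the result is a pair. Then $\{j\}$ is the highest component of $D$. Also $i$ receives no edge from an agent $y\notin D$, since $y$ would lie on a path from $j$ to $i$. So $i$ drops one level and has saving $1+(|D|-1)/2$. By (c) and~\eqref{notie}, this move is not available.

The move is therefore a large merge. Afterward, the part of $D$ below $j$ satisfies (a) and (b). If its highest component is a singleton on a cheap level, discard that singleton too. The component beneath it is not a singleton on a cheap level, because otherwise the two could have formed a pair, contrary to (b). So we obtain a core. It has lost at most $f-1$ fused components, each with at most two clusters, and at most one more singleton. Thus $U$ rises by at most $2(f-1)+1\le3(f-1)$.
\end{proof}

Say that \emph{progress} occurs when there is a large merge, when $U$ decreases, or when the network becomes settled.

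\begin{lemma}\label{progress}
From an orderly network that is not settled, the expected time until progress is at most $3$.
\end{lemma}

\begin{proof}
Before progress, all moves are fills, pairings or splits of pairs. The network stays orderly, and its largest core $D$ stays the same. Let $W$ consist of the first one or two components above $D$. Call $W$ \emph{final} if
\begin{itemize}
\item each pair in $W$ is on a cheap level, and
\item each singleton of $W$ on a cheap level is either the top of the whole network or is followed within $W$ by a component with at least two agents.
\end{itemize}
By (c) and Lemma~\ref{orderly}, no pairing or split involves a final set $W$, so it stays final until progress. If no agent of $W$ satisfied~\eqref{down}, then $D\cup W$ would be a larger core or the whole network would be settled. So at every moment before progress, some agent of $W$ can add an edge to a lower level, and this is a large merge. Once a final set exists, progress thus takes expected time at most $1$.

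Let $K$ be the first component above $D$. If $K$ is not final, there are two cases.

\emph{Case 1: $K$ is a pair on a level that is not cheap.} It splits at rate $2$, and the lower singleton is then final.

\emph{Case 2: $K$ is a singleton on a cheap level, with a component $K'$ directly above it.} Then $K\cup K'$ is final unless $K'$ is a singleton or is a pair on a level that is not cheap. Such a pair splits at rate $2$, which makes $K'$ a singleton. A singleton $K'$ pairs with $K$ at rate $1$, and the new pair is final. The only other way it can change before progress is by pairing with a singleton above it. Then $K'$ is a pair on a cheap level, and $K\cup K'$ is final.

In both cases, a final set appears or progress occurs within expected time $3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-nc}]
\textbf{Part (i):} Whenever the network is orderly and unsettled and no trial is running, start a trial that lasts until the next progress. By Lemma~\ref{core}, there are at most $Q+(n+3Q)+1$ trials. By Lemma~\ref{progress}, each has expected length at most $3$ given the past. Together with Lemma~\ref{counts}, this shows that the network becomes settled in expected time $O(n)$. It is an equilibrium once every clock has rung again, which takes expected time at most $h(n^2)$. Hence $\E T=O(n^3)$. Convergence for every selection distribution follows.

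\textbf{Part (ii):} Condition~\eqref{notie} holds because $2\delta_\ell$ is not an integer. Consider orderly networks that consist of some singletons followed by pairs. A singleton on level $\ell$ has $b_\ell=\ell$, and a pair has $b_\ell\le2\ell$. In both cases the right side of~\eqref{down} is at most $(\ell+1)/2$, which is less than $\delta_{\ell-1}$. So no edge can be added. A pair can split exactly when $\ell/2+5/4\ge1+b_\ell/2$, that is, when $b_\ell=\ell$. So only the lowest pair can split, and the result is a network of the same form. Start with $\lfloor n/2\rfloor$ pairs, above one singleton if $n$ is odd. Each split takes $n(n-1)/2$ steps in expectation.
\end{proof}

\subsection{Consensual agents}

The next lemma holds for all utility parameters.

\begin{lemma}\label{closed}
The networks of a closed class $\C$ have no directed cycles and all have the same adjacent pairs. Every move in $\C$ is simple.
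\end{lemma}

\begin{proof}
Reciprocating all single edges inside components is a sequence of moves. It removes all directed cycles and keeps the adjacent pairs. Among the networks of $\C$ without directed cycles, maximize first the number of adjacent pairs, and then the number of undirected edges that lie on a cycle of at least three undirected edges. Call the maximizers \emph{extremal}. Consider a move from an extremal network.

An edge between nonadjacent agents cannot be added, since subsequent reciprocations would contradict the first maximality.

Suppose that $i$ reciprocates $ji$. If there were a second path from $j$ to $i$, subsequent reciprocations would put $\{i,j\}$ on a cycle of undirected edges. This would contradict the second maximality. So the move is a simple merge.

Suppose that $i$ severs $ij$. This edge lies inside a component, so $ji$ is present. A second path from $j$ to $i$ would consist of undirected edges and could be reversed, so the component would not break. So the move is a simple split.

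In both cases the new network has no directed cycles, the same adjacent pairs, and the same cycles of undirected edges. It is therefore extremal. The lemma follows because all of $\C$ can be reached from an extremal network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-c}]
\textbf{Part (i):} Suppose that a closed class $\C$ contains a move, and let $\alpha\le n-2$ be the least height of a move in $\C$. By Lemma~\ref{simple}(iii), the components below level $\alpha$ are the same throughout $\C$, and only moves of height $\alpha$ change level $\alpha$. Every move in $\C$ belongs to a sequence of moves that returns to its starting network.

No move in $\C$ increases the number of components on level $\alpha$, while a merge of height $\alpha$ with $\beta>\alpha$ decreases it. Hence all moves of height $\alpha$ have $\beta\le\alpha$. Among them, merges increase the number of agents on level $\alpha$ and splits decrease it, so both kinds occur. Let $\sigma$ be the saving of such a merge and $\sigma'$ that of such a split. Lemma~\ref{simple} gives
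\[
1\le\sigma'\le\delta_\alpha\le\sigma\le n/2 .
\]
If $\alpha=0$, then $\sigma=1$ by Lemma~\ref{simple}(iv). So $\delta_0=1$, which is excluded.

If $\alpha\ge1$, the hypothesis forces $\sigma\ge\delta_\alpha>(n-1)/2$. So the sum in~\eqref{saving} has $n-2$ terms. By Lemma~\ref{simple}(iv), all agents other than the two who merge lie below level $\alpha$ and are adjacent to both. This holds throughout $\C$. The split therefore involves the same two agents and has $\sigma'=n/2$. So $\delta_\alpha=n/2$, which is also excluded.

\medskip
\textbf{Part (ii):} By Part (i) we may assume $\delta\ge1$, so every increment of $H$ exceeds $c$. Let $\C$ be a closed class. If two components had the same level, an edge from one to the other would raise the level of its recipient. Adding it would be an available move, contrary to Lemma~\ref{closed}. So every network in $\C$ has one component per level. By Lemma~\ref{edge}, an edge $yx$ between consecutive levels can be reciprocated exactly when $\sigma_{xy}\ge\delta$. By Lemma~\ref{closed}, every addition in $\C$ reciprocates an edge that is the only one between two consecutive levels.

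Each addition in $\C$ reduces the number of components, so $\C$ contains networks with no available addition. Among these, choose $G$ with the most components, and subject to that with the least value of $\sum_v\ell_v(G)$. We show that $G$ is an equilibrium, so that $\C=\{G\}$.

Let $K_0,K_1,\dots$ be the components of $G$ in order of level. Suppose that $i$ can sever $ij$, splitting $K_t$ into $J\ni j$ and $I\ni i$. Then $G_1=G-ij$ lies in $\C$, and its components in order are
\[
K_0,\dots,K_{t-1},\ J,\ I,\ K_{t+1},\dots
\]
Let $yx$ be an edge between consecutive levels of $G_1$, and let $wv$ be a single edge of $G_1$ with $v\ne x$. We claim that
\begin{equation}\label{mono}
\sigma_{xy}(G_1+vw)\le\sigma_{xy}(G_1),\qquad\text{with equality if }w\ne x .
\end{equation}
If $w=x$, then $x$ keeps her subordinates and gains a collaborator, so no term of~\eqref{saving} increases. If $w\ne x$, the new edge matters only if $v$ is a subordinate of $x$ and $w$ is $y$ or a collaborator of $x$. But if $v$ is a subordinate of $x$, then $w$ is at least two levels below $x$. This proves~\eqref{mono}.

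Next we show that
\begin{equation}\label{refuse}
\sigma_{xy}(G_1)<\delta\qquad\text{for every edge $yx$ between consecutive levels of $G_1$ with $x\ne j$.}
\end{equation}
For $yx=ji$, this holds because the split was available and $\delta\notin\Sigma_n$. Any other such edge has $x\notin I$ and also joins consecutive levels of $G$. No addition is available in $G=G_1+ij$, so~\eqref{mono} gives $\sigma_{xy}(G_1)=\sigma_{xy}(G)<\delta$.

Since $G_1$ has more components than $G$, some addition is available in $G_1$. By~\eqref{refuse}, it adds an edge $jj'$ with $j'\in K_{t-1}$. The components of $G_2=G_1+jj'$ are
\[
K_0,\dots,K_{t-2},\ K_{t-1}\cup J,\ I,\ K_{t+1},\dots
\]
Let $yx$ be the only edge between two consecutive levels of $G_2$. Every two consecutive levels of $G_1$ are joined by an edge, so $yx$ joins consecutive levels of $G_1$ as well. In particular $x\notin J$. By~\eqref{mono} and~\eqref{refuse}, $\sigma_{xy}(G_2)<\delta$. Hence no addition is available in $G_2$. But $G_2$ has as many components as $G$, and its sum of levels is smaller by $|J|$. This contradicts the choice of $G$.

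\medskip
\textbf{Part (iii):} Savings are at most $n/2$. So by Lemma~\ref{edge}, an agent wants an edge exactly when it does not lower her level. A nonadjacent recipient consents exactly when her own level rises.

Call the addition of $ij$ \emph{cyclic} if $j$ precedes $i$ and some path from $j$ to $i$ has at least two edges. Call it \emph{triangular} if moreover some such path has exactly two edges.

\emph{Step 1: if a cyclic move is available, then so is a triangular move.} Let the cyclic move add $ij$, and let $I$ be the component of $i$ before the move, on level $\ell\ge1$. The fused component has level $\ell$. So it receives an edge from an agent $z$ of level $\ell-1$ who is not reachable from $j$. This edge enters $I$, because the other fused components have level below $\ell$. The path from $j$ to $i$ contains three consecutive agents $j',x,i'$ with $j'\notin I$ and $i'\in I$. Since $z$ is not reachable from $j'$, adding $i'j'$ keeps $i'$ on level $\ell$ and raises $j'$. This is an available triangular move.

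\emph{Step 2: the expected number of cyclic moves is $O(n^3)$.} Whenever a triangular move occurs and no trial is running, start a trial for one directed triangle that it creates. The trial fails when a clock of one of the three triangle edges rings. It succeeds if the clocks of all three reverse edges ring before that. Its expected length is at most $1/3$, and it succeeds with probability $1/\binom63=1/20$.

In a successful trial the reverse edges are added or kept, so the three agents form a robust set. They did not share a component before the triangular move, so the number of clusters has decreased. The expected number of trials is therefore at most $20n$. By Step 1, whenever a cyclic move is available, a trial is running or starts at rate at least one. So cyclic moves are available for expected total time at most $20n+20n/3$. At most $n^2$ moves are available at once, which proves the claim.

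\emph{Step 3: the time bound.} Let $Y\le n^2$ be the number of single edges inside components. Nonadjacent agents in one component refuse each other's edges, and neither severing nor a simple merge increases $Y$. So only cyclic moves increase $Y$. When $Y>0$, a reciprocation that reduces $Y$ is available. By~\eqref{rate} and Step 2, the expected time with $Y>0$ is $O(n^5)$.

When $Y=0$, every move raises some level and lowers none. Indeed, an addition that fuses nothing lowers no level and needs its recipient to rise. An addition that fuses components lifts them all to the level of the mover. Severing an edge is a simple split with $\beta\le\alpha$, which keeps $J$ on its level and raises $I$. Hence each period with $Y=0$ contains at most $n^2$ moves. The expected number of such periods is $O(n^3)$, and moves occur at rate at least one until equilibrium. The total expected time is thus $O(n^5)$, and $\E T=O(n^7)$.

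\emph{Step 4: the limit.} An equilibrium is a closed class. So it has no directed cycles and, as in Part (ii), one component per level. Suppose that it has a critical edge. Remove both directions of this edge, and name its ends $i$ and $j$ so that the level of $i$ is then at most that of $j$. By Lemma~\ref{simple}(ii), agent $i$ can sever $ij$ in the equilibrium, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-osc}]
Both parts use one construction, with parameters $L,m\ge1$ and a team size $s$, where $s=1$ or $s\ge3$.

The \emph{base} has one component on each of the levels $0,\dots,L-1$. Its lowest component is a single agent or a cycle of at least three undirected edges. From one agent of this component, a path of single edges passes through $L-1$ further agents. Each base agent has in-degree at most two. Choose a set $M$ of $m$ base agents that includes one on level $L-1$.

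Add three disjoint complete teams of $s$ agents, with distinguished members $x$, $y$ and $z$. Give each agent of $M$ a single edge to every team member. The networks $G_1,\dots,G_4$ have the following further edges:
\[
G_1:\ xy,yz;\qquad G_2:\ xy,yx,yz;\qquad G_3:\ xy,yx,yz,zy;\qquad G_4:\ xy,yz,zy .
\]
Let $\C$ consist of these networks and their mirror images under exchanging the teams of $x$ and $z$. Put
\[
\sigma^-=1+\frac m{(s+1)(s+2)},\qquad \sigma^+=1+\frac m{s(s+1)},
\]
and assume that
\begin{equation}\label{gadget}
\sigma^-<\delta_L<\sigma^+<\delta_{L+1},\qquad
\delta_\ell>\max\Bigl\{1,\ \frac1s+\frac2{s(s+1)}\Bigr\}\quad\text{for }\ell<L .
\end{equation}
We claim that no move leaves $\C$ and that $\C$ contains no equilibrium.

Each network in $\C$ has one component per level. So no new edge raises its recipient, and all edges between nonadjacent agents are refused. Reciprocating a single edge from a base agent loses an increment of index below $L$. The saving is $1$ for a mover in the base, and at most $\frac1s+\frac2{s(s+1)}$ for a mover in a team. By~\eqref{gadget}, such moves are not available. The teams and the lowest component are robust, so their edges are not severed.

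Only the edges $xy,yx,yz,zy$ remain. When $x$ or $z$ reciprocates an edge from $y$, the saving is $\sigma^+$. When $y$ reciprocates an edge from one of them, the saving is $\sigma^-$ if the other is her collaborator and $\sigma^+$ otherwise. All inequalities in~\eqref{gadget} are strict, so the reverse of a move listed below is not available.
\begin{itemize}
\item In $G_1$, agent $y$ adds $yx$ because $\delta_L<\sigma^+$, giving $G_2$. Agent $z$ does not add $zy$ because $\delta_{L+1}>\sigma^+$.
\item In $G_2$, agent $z$ adds $zy$ because $\delta_L<\sigma^+$, giving $G_3$. For the same reason, $xy$ and $yx$ are kept.
\item In $G_3$, agents $x$ and $z$ keep their edges because $\delta_L<\sigma^+$. Agent $y$ severs $yx$ or $yz$ because $\delta_L>\sigma^-$, giving $G_4$ or its mirror image.
\item In $G_4$, agent $z$ severs $zy$ because $\delta_{L+1}>\sigma^+$, giving $G_1$. Agent $y$ does not add $yx$ because $\delta_L>\sigma^-$. She keeps $yz$ because severing it would not raise her level.
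\end{itemize}
The mirror images behave symmetrically, which proves the claim.

\textbf{Part (i):} Take $s=1$ and $L=n-3$, with a single agent on level $0$. The intervals $(1+m/6,\,1+m/2)$ for $1\le m\le n-3$ cover $(7/6,(n-1)/2)$. Choose $m$ so that its interval contains $\delta_L$. Then~\eqref{gadget} holds, because $n/2\ge2$ and $n/2>1+m/2$.

Starting from the empty network, build the base from the bottom up. Then add the edges from $M$ to each of $x,y,z$, in increasing order of the sender's level. Finally add $xy$ and $yz$. Each edge keeps the level of its sender and raises that of its recipient, and all increments involved exceed $c$. So these are moves, and the process reaches $G_1$ with positive probability.

\textbf{Part (ii):} Put $m=\lfloor(\delta_L-1)s(s+1)\rfloor+1$. Then $\delta_L<\sigma^+\le\delta_L+\frac1{s(s+1)}$. Also $\sigma^-<\delta_L$ as soon as $2(s+1)(\delta_L-1)>1$. So~\eqref{gadget} holds for some large $s\ge3$ that does not depend on $n$. For every $n\ge3s+L-1+\max\{3,m\}$, take a cycle of $n-3s-L+1$ agents as the lowest component and start from $G_1$.
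\end{proof}

\end{document}
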